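# A short proof of the convergence rates of the greedy algorithm in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal F$ be a compact subset of the unit ball of a Banach space whose $n$-dimensional subspaces lie within Banach–Mazur distance $Cn^{\mu}$ of $\ell_2^n$. We show that if the Kolmogorov widths of $\mathcal F$ are $O(n^{-\alpha})$, then the errors of the reduced basis greedy algorithm are $O(n^{\mu-\alpha})$. In $L_p$ one can take $\mu=|\frac12-\frac1p|$. This is Wojtaszczyk's estimate without its logarithmic factor and without its assumption on quotient spaces. The proof consists in bounding the singular values of one triangular matrix. We also recover his estimate for sub-exponential decay, constants included.

*Keywords:* greedy algorithm, reduced basis method, Kolmogorov widths, singular values.

## 1. Introduction

Throughout, $X$ is a real or complex Banach space and $\mathcal F$ is a nonempty compact subset of its unit ball. The greedy algorithm starts from $V_0=\{0\}$. At step $n$ it picks an element $f_n\in\mathcal F$ farthest from $V_n$ and sets $V_{n+1}=\operatorname{span}\{f_0,\dots,f_n\}$. Its errors

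$$\sigma_n:=\max_{f\in\mathcal F}\operatorname{dist}(f,V_n)=\operatorname{dist}(f_n,V_n) \tag{1}$$

form a non-increasing sequence. The algorithm comes from the reduced basis method for parametric equations [8]. Its natural benchmark is the sequence of Kolmogorov widths

$$d_n:=\inf_{T\subset X,\ \dim T\le n}\ \sup_{f\in\mathcal F}\operatorname{dist}(f,T),\qquad n=0,1,2,\dots \tag{2}$$

Note that $d_0=\sigma_0\le1$.

Suppose that $d_n\le C_0n^{-\alpha}$. In a Hilbert space this gives $\sigma_n=O(n^{-\alpha})$ [2], and in a general Banach space it gives $\sigma_n=O(n^{-\alpha+1/2+\epsilon})$ for every $\epsilon>0$ [3]. Wojtaszczyk [12, Theorem 2.3] related the loss to the geometry of $X$. He assumed that all $n$-dimensional subspaces of all quotients of $X$ lie within Banach–Mazur distance $Cn^\mu$ of $\ell_2^n$, with $0<\mu\le\frac12$ and $\alpha>\mu$, and proved

$$\sigma_n\le C_1\Big(\frac{\ln(n+2)}{n}\Big)^{\alpha}n^{\mu}. \tag{3}$$

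The same theorem has a second part for widths of order $e^{-cn^\alpha}$. The proof of (3) establishes a determinant inequality, transfers it to quotient spaces, and then rules out a minimal counterexample. Applying it to $L_p$ takes a further argument with type and cotype.

Nguyen [10, Section 3] showed that an assumption on subspaces is enough, and lowered the power of the logarithm to $\min(\alpha,\frac12)$. He obtained the power $\frac12$ by a blockwise determinant estimate along a dyadic chain of nested subspaces; for $\alpha<\frac12$ he relied on (3). He also removed the logarithm when $\mathcal F$ lies in a linear image of a Hilbert ball whose widths have the same decay.

Our purpose is to give a short proof of both parts of Wojtaszczyk's theorem. This is Theorem 2.3 below, in which the logarithm no longer appears. For $L_p$ it reads as follows.

**Corollary 2.4.** *Let $\mathcal F$ be a compact subset of the unit ball of an $L_p$ space, $1\le p\le\infty$. If $\alpha>0$ and $d_n\le C_0n^{-\alpha}$ for $n\ge1$, then*

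$$\sigma_n\le 2e(3e)^{\alpha}\max(1,C_0)\,n^{-\alpha+|\frac12-\frac1p|},\qquad n\ge1 .$$

The proof uses a triangular matrix with diagonal $\sigma_0,\dots,\sigma_{n-1}$. No Euclidean structure enters the definition of this matrix. Hence each of its singular values can be estimated separately, with its own approximating subspace and its own Euclidean norm, and these choices need not be compatible. For this reason we need no quotient spaces, no induction and no chain of subspaces.

Several ingredients come from earlier work.

- The triangular matrix is that of DeVore, Petrova and Wojtaszczyk [3]. Nguyen used its singular values for subsets of the image of a ball under an operator [10, Theorem 3.4].
- The closest argument we know is the Hilbert space proof of Dusson, Marcati and Penka [4, Lemmas 4.2 and 4.3]. They bound the $k$-th singular value of the map $e_j\mapsto f_j$ by a width of index about $k/2$ and multiply the bounds. We follow the same scheme. See also Gilles [5] for pivoted QR and LU.
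- Bounding the trace norm of a matrix by factoring it through a Euclidean space is standard; see for example [9].

What we add is to apply the last device to the approximation residuals alone. This gives inequality (6), which carries the Hilbert space scheme over to Banach spaces. Li and Siegel [7] give a different short argument, which compares $\sigma_n$ with entropy numbers instead of widths.

## 2. Estimates in Banach spaces and in $L_p$

**Euclidean norms.** Let $\gamma_n=\gamma_n(X)$ be the supremum of the Banach–Mazur distances $d(E,\ell_2^{\dim E})$ over nonzero subspaces $E\subset X$ with $\dim E\le n$. By definition, every such $E$ carries a Euclidean norm $|\cdot|$ with

$$\|x\|\le|x|\le\gamma_n\|x\|,\qquad x\in E. \tag{4}$$

John's theorem gives $\gamma_n(X)\le\sqrt n$ for every $X$. Lewis's theorem [6] gives $\gamma_n(L_p)\le n^{|\frac12-\frac1p|}$. For both see [11, III.B.9]. These two bounds are used only to apply Theorem 2.3 to particular spaces.

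**Singular values.** For an $n\times n$ matrix $A$, let $s_1(A)\ge\dots\ge s_n(A)$ be its singular values and $\|A\|_{HS}$ its Hilbert–Schmidt norm. We use three textbook facts [1]:

- (a) $|\det A|=s_1(A)\cdots s_n(A)$.
- (b) If $\operatorname{rank}(A-B)\le m<k\le n$, then $s_k(A)\le s_{k-m}(B)$.
- (c) $\sum_{l=1}^n s_l(AB)\le\|A\|_{HS}\|B\|_{HS}$.

Fact (b) follows from the formula $s_k(A)=\min\{\|A-L\|:\operatorname{rank}L<k\}$. In (c) the left side equals $\operatorname{tr}(UAB)$ for some unitary $U$, so (c) is the Cauchy–Schwarz inequality.

**The main inequality.** The polynomial rates all come from the following proposition.

**Proposition 2.1.** *For every $n\ge1$,*

$$\sigma_n\le 2e\,\gamma_n\Big(\prod_{k=1}^{n}d_{\lfloor k/2\rfloor}\Big)^{1/n}.$$

**Proof.** By the Hahn–Banach theorem there are functionals $\lambda_i\in X^*$ with $\|\lambda_i\|\le1$, $\lambda_i=0$ on $V_i$, and $\lambda_i(f_i)=\sigma_i$. The matrix $G=[\lambda_i(f_j)]_{i,j=0}^{n-1}$ is triangular, so (a) gives

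$$\sigma_n^n\le\sigma_0\cdots\sigma_{n-1}=\det G=s_1(G)\cdots s_n(G). \tag{5}$$

We claim that

$$s_k(G)\le\frac{n}{k-m}\,\gamma_n\,d_m\qquad\text{for }0\le m<k\le n. \tag{6}$$

Fix $d>d_m$ and write $f_j=g_j+r_j$, where $\|r_j\|\le d$ and all the $g_j$ lie in one subspace of dimension at most $m$. Put $R=[\lambda_i(r_j)]_{i,j=0}^{n-1}$. Then $G-R=[\lambda_i(g_j)]$ has rank at most $m$.

Give $E=\operatorname{span}\{r_0,\dots,r_{n-1}\}$ a Euclidean norm satisfying (4), and identify it with a coordinate subspace of $\ell_2^n$. Each $r_j$ becomes a column of length at most $\gamma_nd$. Each $\lambda_i|_E$ becomes a row of length at most $1$, because $|\lambda_i(x)|\le\|x\|\le|x|$ on $E$. Thus $R=AB$ with $\|A\|_{HS}\le\sqrt n$ and $\|B\|_{HS}\le\sqrt n\,\gamma_nd$. By (b) and (c),

$$(k-m)\,s_k(G)\le(k-m)\,s_{k-m}(R)\le\sum_{l=1}^n s_l(R)\le n\gamma_nd .$$

Letting $d\downarrow d_m$ proves (6).

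With $m=\lfloor k/2\rfloor$, inequality (6) gives $s_k(G)\le\frac{2n}{k}\gamma_nd_{\lfloor k/2\rfloor}$. Insert this in (5) and use $n^n/n!\le e^n$. $\square$

Proposition 2.1 also gives sub-exponential rates. To obtain exactly the constants stated in [12] we add a bound involving a single width. It is a variant of [12, Proposition 2.2], whose method goes back to [3]. We prove it by rescaling rows.

**Lemma 2.2.** *For $0<m<n$ we have $\sigma_n\le\sqrt2\,\gamma_{n+m}\,d_m^{\,1-m/n}$.*

**Proof.** We may assume $\sigma_n>0$, so that $\dim V_n=n$. Put $\gamma=\gamma_{n+m}$ and fix $d>d_m$. Choose a subspace $T$ with $\dim T\le m$ and vectors $g_j\in T$ with $\|f_j-g_j\|\le d$. Give $V_n+T$ a Euclidean norm with $\|x\|\le|x|\le\gamma\|x\|$. Since $\dim(V_n\cap T^\perp)\ge n-m$, the space $V_n$ has an orthonormal basis whose last $n-m$ vectors are orthogonal to $T$.

Let $H$ be the matrix whose columns are the coordinates of $f_0,\dots,f_{n-1}$ in this basis. By Gram–Schmidt, $|\det H|$ is the product of the Euclidean distances from $f_j$ to $V_j$, so $|\det H|\ge\sigma_n^n$.

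The first $m$ coordinates of $f_j$ form a vector of length at most $|f_j|\le\gamma$. The last $n-m$ form a vector of length at most $|f_j-g_j|\le\gamma d$. After we divide the last $n-m$ rows of $H$ by $d$, every column therefore has length at most $\sqrt2\,\gamma$. Hadamard's inequality gives $\sigma_n^n\,d^{-(n-m)}\le(\sqrt2\,\gamma)^n$. Now let $d\downarrow d_m$. $\square$

**Theorem 2.3.** *Let $\mathcal F$ be a compact subset of the unit ball of a Banach space $X$. Assume that $\gamma_n(X)\le Cn^\mu$ for all $n\ge1$, where $\mu\ge0$. Let $\alpha,c,C_0>0$ and put $M=\max(1,C_0)$.*

1. *If $d_n\le C_0n^{-\alpha}$ for $n\ge1$, then*
$$\sigma_n\le 2e(3e)^\alpha\,CM\,n^{\mu-\alpha},\qquad n\ge1. \tag{7}$$
2. *If $d_n\le C_0e^{-cn^\alpha}$ for $n\ge1$, then*
$$\sigma_n\le 2^{\mu}\sqrt2\,CM\,n^\mu e^{-c_1n^\alpha},\qquad n\ge2, \tag{8}$$
*where $c_1=c\max_{0<m<n}\big(1-\frac mn\big)\big(\frac mn\big)^\alpha$.*

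**Proof.** *(1)* We have $d_0\le1$, and $\lfloor k/2\rfloor\ge k/3$ for $k\ge2$. Hence $d_{\lfloor k/2\rfloor}\le M(3/k)^\alpha$ for all $k\ge1$. Proposition 2.1 and $n!\ge(n/e)^n$ give

$$\sigma_n\le2e\,Cn^\mu\,M\,3^\alpha(n!)^{-\alpha/n}\le2e(3e)^\alpha\,CM\,n^{\mu-\alpha}.$$

*(2)* For $0<m<n$ and $\delta=m/n$, Lemma 2.2 gives

$$\sigma_n\le\sqrt2\,C(2n)^\mu\,C_0^{1-\delta}\,e^{-c(1-\delta)\delta^\alpha n^\alpha}.$$

Use $C_0^{1-\delta}\le M$ and choose the best $m$. $\square$

Theorem 2.3 contains [12, Theorem 2.3]. The hypothesis there implies ours, since $X$ is a quotient of itself. Estimate (7) implies (3), since $\ln(n+2)>1$. Estimate (8) is the second part of that theorem, with the same $c_1$ and with $2^\mu$ in place of $3^\mu$.

Taking $C=1$ and $\mu=|\frac12-\frac1p|$, as Lewis's theorem allows, we obtain

**Corollary 2.4.** *Let $\mathcal F$ be a compact subset of the unit ball of an $L_p$ space, $1\le p\le\infty$. If $\alpha>0$ and $d_n\le C_0n^{-\alpha}$ for $n\ge1$, then*

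$$\sigma_n\le 2e(3e)^{\alpha}\max(1,C_0)\,n^{-\alpha+|\frac12-\frac1p|},\qquad n\ge1 . \tag{9}$$

**Remark 2.5.** By John's theorem, (7) holds in every Banach space with $C=1$ and $\mu=\frac12$. In a Hilbert space it holds with $C=1$ and $\mu=0$, which is the rate found in [2].

**Remark 2.6.** For $2<p<\infty$ and $\alpha>\frac12$ the order in (9) cannot be improved. Put $\beta=\alpha-\frac12+\frac1p$ and $\mathcal F=\{k^{-\beta}e_k:k\ge1\}\cup\{0\}\subset\ell_p$. The computation at the end of [12, Section 2] shows that $\sigma_n=(n+1)^{-\beta}$ and $d_n=O(n^{-\alpha})$. We make no claim of optimality for other values of $p$ and $\alpha$.

## 3. Another direct estimate

This section is not needed for Theorem 2.3. It records what (6) gives with a different choice of $m$, which is better when the widths decay quickly.

**Proposition 3.1.** *For every compact subset $\mathcal F$ of the unit ball of a Banach space and every $n\ge1$,*

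$$\sigma_n\le n\gamma_n\,(d_0d_1\cdots d_{n-1})^{1/n}.$$

*In particular, if $\alpha,c>0$ and $d_n\le C_0e^{-cn^\alpha}$ for $n\ge1$, then*

$$\sigma_n\le\max(1,C_0)\,n^{3/2}\exp\Big(-\frac{c}{1+\alpha}\cdot\frac{(n-1)^{1+\alpha}}{n}\Big).$$

**Proof.** Take $m=k-1$ in (6) and insert the result in (5). For the second statement use $\gamma_n\le\sqrt n$, $d_0\le1$ and $\sum_{m=1}^{n-1}m^\alpha\ge(n-1)^{1+\alpha}/(1+\alpha)$. $\square$

Under the last assumption, $\sigma_n=O(e^{-c'n^\alpha})$ for every $c'<c/(1+\alpha)$. This range of exponents was obtained in the Hilbert space setting in [4]. For large $n$ it improves on (8), where $c_1\le c\,\alpha^\alpha/(1+\alpha)^{1+\alpha}<c/(1+\alpha)$.

## References

[1] R. Bhatia, *Matrix Analysis*, Grad. Texts in Math., vol. 169, Springer, 1997.

[2] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, P. Wojtaszczyk, Convergence rates for greedy algorithms in reduced basis methods, SIAM J. Math. Anal. 43 (2011) 1457–1472.

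[3] R. DeVore, G. Petrova, P. Wojtaszczyk, Greedy algorithms for reduced bases in Banach spaces, Constr. Approx. 37 (2013) 455–466.

[4] G. Dusson, C. Marcati, M. Penka, On the convergence of greedy algorithms in one-dimensional Wasserstein space, arXiv:2611.27086.

[5] M.A. Gilles, Convergence rates for pivoted QR and LU, arXiv:2607.26863.

[6] D.R. Lewis, Finite dimensional subspaces of $L_p$, Studia Math. 63 (1978) 207–212.

[7] Y. Li, J.W. Siegel, Entropy-based convergence rates of greedy algorithms, Math. Models Methods Appl. Sci. 34 (2024) 779–802.

[8] Y. Maday, A.T. Patera, G. Turinici, A priori convergence theory for reduced-basis approximations of single-parameter elliptic partial differential equations, J. Sci. Comput. 17 (2002) 437–446.

[9] J. Matoušek, A. Nikolov, K. Talwar, Factorization norms and hereditary discrepancy, arXiv:1408.1376.

[10] V.K. Nguyen, Greedy algorithms and Kolmogorov widths in Banach spaces, arXiv:1804.03935.

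[11] P. Wojtaszczyk, *Banach Spaces for Analysts*, Cambridge Stud. Adv. Math., vol. 25, Cambridge University Press, 1991.

[12] P. Wojtaszczyk, On greedy algorithm approximating Kolmogorov widths in Banach spaces, J. Math. Anal. Appl. 424 (2015) 685–695.
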